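\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\sz{\operatorname{sz}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}{{\bf Proof.}}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\title{Order $k^{d/2}$ Actuators Are Necessary and Sufficient to Stabilize Reaction-Diffusion PDEs with an Unknown Time-Varying Nonlinearity in a Sector of Large Size $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how many actuators are needed to stabilize $z_t=\Delta z+qz+g(t,x,z)$ on a bounded Lipschitz domain of $\R^d$ when the time-varying term $g$ is unknown and satisfies $|g|\le k|z|$. For a fixed constant $q$ and a fixed decay rate, the least number of time-independent in-domain actuators is of order $k^{d/2}$ as $k\to\infty$. The lower bound holds for all actuator shapes and all deterministic causal controllers. It persists if the full state is measured, the whole boundary is also actuated, and only boundedness is required. In dimension one, matching bounds are obtained for narrow sectors as well, and are attained by linear finite-dimensional output feedback. For controllers of the latter type, the lower bound also applies to the number of sensors, and it already holds for the exponential stabilization of one suitably chosen, known, time-varying nonlinearity.
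\end{abstract}

\section{Introduction}

Globally stabilizing feedback laws for semilinear reaction-diffusion PDEs have been obtained from small-gain arguments~\cite{KK}, control Lyapunov functionals~\cite{Kar}, and modal decomposition~\cite{LP,KF}. In~\cite{LP}, Lhachemi and Prieur treat a 1-D plant with one input, either distributed or at the boundary, and one boundary measurement. Their linear finite-dimensional controller works for every time-varying reaction term in a sector, as long as the sector is narrow enough. In their example, the admissible width levels off as the order of the observer grows. Wider sectors can be handled by adding distributed actuators~\cite{AT,KR,KF}. These results give sufficient conditions. They leave open whether a better actuator shape, or a nonlinear or adaptive controller, could remove the restriction.

Several facts suggest that it could. For a known autonomous linear plant, the least number of actuators is the largest geometric multiplicity of an unstable eigenvalue~\cite{BT}, which is one on an interval. A heat equation with a known bounded potential $a(t,x)$ is null controllable from the boundary, however large $a$ is~\cite{FI}. Moreover, the standard finite-difference model of the 1-D boundary-controlled plant is in strict-feedback form, so one input stabilizes it robustly for every sector~\cite{FK}. For a known time-invariant nonlinearity, a boundary design for arbitrary Lipschitz constants is reported in~\cite{Liu}.

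The closest negative result is due to Karafyllis and Krstic~\cite[Thm.~3.3]{KK}. They show that linear static boundary feedback cannot make the gain from an additive distributed disturbance arbitrarily small. This limits small-gain designs. It does not produce a destabilizing reaction term, which must be small wherever the state is small. More recently, Huang and Liu~\cite{HL} showed that a stochastic heat equation can fail to be null controllable by adapted controls when the noise is supported away from the control region. Neither result covers actuators that act on the whole domain, or bounds their number. For discrete-time scalar plants, the amount of uncertainty that arbitrary feedback can overcome was determined by Xie and Guo~\cite{XG}.

Here we answer the corresponding question for
\begin{equation}\label{eq:plant}
z_t=\Delta z+qz+g(t,x,z)+\sum_{i=1}^m b_i(x)u_i(t),\qquad |g(t,x,z)|\le k|z|,
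\end{equation}
on a bounded Lipschitz domain $\Omega\subset\R^d$, with $q$ constant and $g$ unknown. Let $m^\star$ be the least $m$ for which some shapes $b_i$ and some causal controller achieve a decay rate $\delta\ge0$ for every $g$. For $\kappa=q+k+\delta\ge1$ we prove that
\begin{equation}\label{eq:law}
\frac{c\,\kappa^{d/2}}{\log^d(e+\kappa/k)}\le 1+m^\star\le C\kappa^{d/2},
\qquad\text{and}\qquad
1+m^\star\asymp 1+\frac{\sqrt\kappa}{\log(e+\kappa/k)}\quad\text{if } d=1 .
\end{equation}
The constants depend only on $\Omega$ and the boundary conditions. In particular $m^\star\asymp k^{d/2}$ as $k\to\infty$ with $q,\delta$ fixed. The main contribution is the lower bound. It assumes no regularity of the feedback and no bound on its gain or overshoot, and it allows arbitrary boundary inputs without counting them. It implies that a restriction on the sector is unavoidable in both configurations of~\cite{LP}.

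The proof turns causality into two inequalities for test functions that are orthogonal to the actuators. It then builds a family of such functions, at infinitely many scales, that reproduces itself with a gain. Several ingredients are borrowed. Taking a supremum over all reachable states follows the construction of extremal norms~\cite{RS}. The test functions are approximate eigenfunctions of the kind known for convection-diffusion operators~\cite{RT}, and their accumulation at the edge of a support recalls counterexamples to unique continuation~\cite{Plis}. The orthogonality constraints are met by an extreme-point argument, as in~\cite{BF}. The upper bound $C\kappa^{d/2}$ is classical. Its 1-D refinement relies on a control cost that is exponential in the number of modes per input, a phenomenon known for networks~\cite{PZB}.

Section~\ref{sec:prelim} collects notation and elementary facts. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} constructs the controllers. Section~\ref{sec:cons} derives \eqref{eq:law} and further consequences, and Section~\ref{sec:concl} lists what remains open.

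\section{Notation and preliminary properties}\label{sec:prelim}

\subsection{Notation}

Functions are real valued. The inner product and norm of $L^2(\Omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L^2}$, and the same brackets denote duality pairings. The dual of $H_0^2(\Omega)$ is $H^{-2}(\Omega)$. We write $B(x,r)$ for an open ball, $\log^+=\max(\log,0)$, and $A\asymp B$ if $A/B$ lies between two positive constants. We fix an open cube contained in $\Omega$ and denote its side by $L_\Omega$.

For $k>0$, $\mathcal G_k$ is the set of measurable $g:\R_+\times\Omega\times\R\to\R$ that are globally Lipschitz in $z$, uniformly in $(t,x)$, and satisfy $|g|\le k|z|$. The closed ball of radius $k$ in $L^\infty(\R_+\times\Omega)$ is $\mathcal U_k$. Each potential $a\in\mathcal U_k$ defines an element $g=a(t,x)z$ of $\mathcal G_k$. For $\delta\in\R$ such that $\kappa=q+k+\delta>0$, we set
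\begin{equation}\label{eq:N}
\mathcal N=\left(\frac{L_\Omega\sqrt\kappa}{\log(e+\kappa/k)}\right)^{d}.
\end{equation}

\subsection{Elementary properties}

If $P$ is a polynomial of degree less than $\nu$ with $\max_{[1,4]}|P|=1$, the inequalities of Markov and Bernstein~\cite{BE} give
\begin{equation}\label{eq:poly}
\max_{[1,4]}|P'|\le\tfrac23\nu^2,\qquad |P(w)|\le 5^\nu(1+|w|)^\nu\quad(w\in\mathbb C).
\end{equation}
We also use standard cutoffs (see \cite[Sec.~1.4]{Hor}). Convolving the indicator of $B(0,5/2)$ with $2\nu+2$ mollifiers of radius $1/(8\nu+8)$ yields $\chi_\nu\in C_c^\infty(B(0,3))$ such that, with $C=C(d)$,
\begin{equation}\label{eq:cutoff}
\chi_\nu(y)=1\ \text{ for }|y|\le2,\qquad |\partial^\gamma\chi_\nu|\le(C\nu)^{|\gamma|}\ \text{ for }|\gamma|\le2\nu+2 .
\end{equation}

\begin{lemma}\label{lem:select}
Let $(Y_Q)$ be a finite family of normed spaces of dimension $\omega\ge1$, let $t_Q>0$, and let $W\subset\prod_QY_Q$ be a subspace of codimension at most $c$. There is $(r_Q)\in W$ with $\|r_Q\|\le t_Q$ for all $Q$, and with equality for all but at most $c/\omega$ indices.
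\end{lemma}

\begin{pf}
Take an extreme point of the nonempty compact convex set $\{(r_Q)\in W:\|r_Q\|\le t_Q\}$. If the inequality were strict for more than $c/\omega$ indices, $W$ would contain a nonzero vector supported on these indices. A small multiple of it could be added and subtracted, contradicting extremality.
\end{pf}

\begin{lemma}\label{lem:average}
Let $\|\cdot\|$ be a seminorm, $S=\max(\|f\|,\|r\|)>0$, and $T>0$. Then
$$\frac12\int_{-1}^1\log^+\frac{T}{\|f+\tau r\|}\,\mathrm d\tau\le\frac{2T}{S}.$$
\end{lemma}

\begin{pf}
The set $I_t=\{\tau\in[-1,1]:\|f+\tau r\|<t\}$ has measure at most $4t/S$. This is clear if $S\le2t$. If $S>2t$ and $I_t\neq\emptyset$, then $\|r\|\ge S-t\ge S/2$, and the diameter of $I_t$ is at most $2t/\|r\|$. The left-hand side equals $\frac12\int_0^T|I_t|\,\mathrm dt/t$, which gives the claim.
\end{pf}

\section{Arbitrary actuators and full information}\label{sec:lower}

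\subsection{Problem setting and a consequence of causality}

Consider \eqref{eq:plant} with $m\ge0$ and $b_1,\dots,b_m\in H^{-2}(\Omega)$. No boundary condition is imposed in this section. The inputs disappear when the equation is tested against an element of
$$X=\{\varphi\in H_0^2(\Omega):\langle b_i,\varphi\rangle=0,\ 1\le i\le m\},$$
which is a closed subspace of codimension at most $m$.

\begin{definition}
A \emph{causal family} issued from $z_0\in L^2(\Omega)$ is a family $(z^a)_{a\in\mathcal U_k}$ in $C(\R_+;L^2(\Omega))$ with $z^a(0)=z_0$ and the following properties.
\begin{enumerate}
\item For each $\varphi\in X$, $\frac{\mathrm d}{\mathrm dt}\langle z^a,\varphi\rangle=\langle z^a,(\Delta+q+a)\varphi\rangle$ in the sense of distributions.
\item If $a=\tilde a$ on $(0,T)\times\Omega$, then $z^a=z^{\tilde a}$ on $[0,T]$.
\end{enumerate}
\end{definition}

By a \emph{causal controller} we mean any deterministic rule that computes the $u_i$, and possibly boundary inputs, from the past and present of $z$ and $g$, and for which the closed loop has a unique global solution with $z\in C(\R_+;L^2(\Omega))$. It may be nonlinear, discontinuous, time-varying, adaptive, or infinite dimensional. Its responses to the terms $g=az$ form a causal family, and this is all that we use.

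Assume for now that $q=\lambda>0$. Consider a causal family in which each trajectory is bounded in $L^2(\Omega)$, with a bound that may depend on $a$. Given $\bar a\in\mathcal U_k$ and $T\ge0$, define
\begin{equation}\label{eq:star}
\|\varphi\|_*=\sup\big\{|\langle z^a(t),\varphi\rangle| : t\ge T,\ a\in\mathcal U_k,\ a=\bar a\text{ on }(0,T)\times\Omega\big\}.
\end{equation}
This is a seminorm on $L^2(\Omega)$ with values in $[0,\infty]$. For $\sigma\ge0$ and $h\in H_0^2(\Omega)$, put
$$D(\sigma)=\frac{\sigma-\Delta}{\sigma+\lambda},\qquad D_0=D(0),\qquad \mathcal Mh=|h|+k^{-1}|\Delta h| .$$

\begin{lemma}\label{lem:causal}
(a) If $\varphi\in X$ and $\sigma\ge0$, then $\|\varphi\|_*\le\|D(\sigma)\varphi\|_*$.

(b) If $p,h\in X$ and $\mathcal Mh\le|p|$ almost everywhere, then $\|h\|_*\le\|D_0p\|_*$.
\end{lemma}

\begin{pf}
Let $\mu=\sigma+\lambda$, $\varphi\in X$, and $\alpha\in L^\infty(\Omega)$ with $|\alpha|\le k$. Take $(a,t)$ as in \eqref{eq:star}. By causality, we may replace $a$ by $\alpha$ after time $t$ without changing $z^a(t)$. For $s>t$, the bounded function $y(s)=\langle z^a(s),\varphi\rangle$ then satisfies
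$$\dot y=\mu y-\mu\langle z^a,\tilde\varphi\rangle,\qquad \tilde\varphi=D(\sigma)\varphi-\alpha\varphi/\mu .$$
Hence $y(t)=\int_0^\infty\mu e^{-\mu s}\langle z^a(t+s),\tilde\varphi\rangle\,\mathrm ds$, and so $\|\varphi\|_*\le\|\tilde\varphi\|_*$. The choice $\alpha=0$ gives (a).

For (b), note that $|\Delta h|\le k|p\pm h|$. There are thus $\alpha_\pm$ with $|\alpha_\pm|\le k$ and $\alpha_\pm(p\pm h)=\mp\Delta h$. With $\sigma=0$, $\varphi=p\pm h$, and $\alpha=\alpha_\pm$, we get $\tilde\varphi=D_0p$. Therefore $\|p\pm h\|_*\le\|D_0p\|_*$, and (b) follows from $2h=(p+h)-(p-h)$.
\end{pf}

\subsection{Construction of the test functions}\label{subsec:construction}

By part (b), a bound on one test function passes to much smaller functions lying under it. By part (a), a bound on $D(\sigma)^\nu r$ passes to $r$, which may be exponentially larger. We arrange these two steps in a cycle with a net gain. The cycle runs under all translates of one bump function at once, so that $m$ actuators can spoil only a small proportion of the translates.

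Throughout this subsection we assume
\begin{equation}\label{eq:normal}
q=\lambda=K^4n^2,\qquad n\ge K\ge20,\qquad k\ge e^{-n},\qquad \Omega\supset(-1,R+1)^d,\quad R\ge1 .
\end{equation}
The number $K$ will be fixed in \eqref{eq:K}. The letter $C$ denotes constants that depend only on $d$, and in particular not on $K$ or $n$.

\subsubsection{A covering of the unit ball}
On $B(0,1)$ define $\rho(x)=1-|x|^2$ and $\Phi=-K^2n/\rho$. By Vitali's lemma there are points $x_j\in B(0,1)$, $j\ge1$, such that, with $\rho_j=\rho(x_j)$ and $\ell_j=\rho_j/K$, the balls $B(x_j,\ell_j/20)$ are disjoint and the balls $B(x_j,\ell_j/4)$ cover $B(0,1)$. In particular $\sum_j\ell_j^d\le C$. The ball $B(x_j,5\ell_j)$ lies in $B(0,1)$, and $|\rho-\rho_j|\le\rho_j/2$ on it.

Write $i\sim j$ if $B(x_i,5\ell_i)$ meets $B(x_j,5\ell_j)$. In that case $1/3\le\rho_i/\rho_j\le3$, so a volume count shows that each $j$ has at most $C$ neighbors. Consequently there is a partition of unity $\sum_j\zeta_j=1$ on $B(0,1)$ with $\zeta_j\in C_c^\infty(B(x_j,\ell_j/2))$ and $|\partial^\gamma\zeta_j|\le C\ell_j^{-|\gamma|}$ for $|\gamma|\le2$. Set
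$$s_j=\nabla\Phi(x_j),\qquad \mu_j=\lambda+|s_j|^2,\qquad D_j=D(|s_j|^2),\qquad \nu_j=\lceil n/\rho_j\rceil .$$
We have $\mu_j=\lambda\rho_j^{-4}(\rho_j^4+4-4\rho_j)$, so $\lambda\rho_j^{-4}\le\mu_j\le4\lambda\rho_j^{-4}$. Since $\nu_j\le2n/\rho_j$, it follows that
\begin{equation}\label{eq:scale}
\nu_j/\ell_j\le2\sqrt{\mu_j}/K .
\end{equation}
Moreover
\begin{equation}\label{eq:harmless}
K\le\nu_j,\qquad \ell_j^{-1}\le\nu_j^2,\qquad \mu_j\le4\nu_j^{10},\qquad k^{-1}\le e^{\nu_j},
\end{equation}
so fixed powers of these four quantities can be absorbed into a factor $e^{C\nu_j}$.

\subsubsection{Translates and pieces}
Let $\Xi=[0,R)^d$. For each $j$, let $\mathcal Q_j$ be a partition of $\Xi$ into congruent half-open cubes with diameter between $\ell_j/(2K)$ and $\ell_j/K$. Cubes belonging to different $j$ are regarded as distinct. For $Q\in\mathcal Q_j$ with center $\xi_Q$, put
$$x_Q=x_j+\xi_Q,\qquad B_Q=B(x_Q,3\ell_j)\subset\Omega,\qquad E_Q(x)=\exp\big(\Phi(x_j)+s_j\cdot(x-x_Q)\big).$$
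If $\xi\in Q$ and $x\in B_Q$, then $x-\xi\in B(x_j,4\ell_j)$. On this ball $\ell_j^2|\nabla^2\Phi|\le Cn/\rho_j$. Also $|s_j\cdot(\xi-\xi_Q)|\le2n/\rho_j$. Taylor's formula therefore gives
\begin{equation}\label{eq:compare}
|\log E_Q(x)-\Phi(x-\xi)|\le C\nu_j\qquad(\xi\in Q,\ x\in B_Q).
\end{equation}

Write $\nu=\nu_j$ and $y=(x-x_Q)/\ell_j$. Divide $[1,4]$ into $4\nu^2$ closed intervals $T_l$ of equal length. Fix smooth functions $\eta_l$, equal to $1$ to the left of $T_l$ and to $0$ to its right, whose derivatives of order $0$ to $4$ are bounded by $C\nu^8$. We use two finite-dimensional subspaces of $C_c^\infty(B_Q)$, each with a seminorm $\sz$ called the size:
\begin{align*}
&\text{\emph{polynomial pieces} at $Q$:}&&r=K^{\nu/2}E_Q\,\chi_\nu(y)P(|y|^2),\quad \deg P<\nu,&&\sz(r)=\max_{[1,4]}|P|;\\
&\text{\emph{flat pieces} at $Q$:}&&r=E_Q\sum_lc_l\eta_l(|y|^2),&&\sz(r)=\Big|\sum_lc_l\Big| .
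\end{align*}
A flat piece satisfies $|r|=\sz(r)E_Q$ on $B(x_Q,\ell_j)$. The flat pieces $E_Q\eta_l(|y|^2)$, which have size $1$, are called \emph{elementary}.

\begin{lemma}\label{lem:local}
There is $C$ such that the following holds for $Q\in\mathcal Q_j$, with $\nu=\nu_j$ and $\theta_j=e^{C\nu}K^{-\nu/2}$.

(a) If $f$ is a polynomial piece at $Q$ with $\sz(f)\ge1$, then some elementary flat piece $r$ at $Q$ satisfies $\mathcal M(D_jr)\le\theta_j|f|$.

(b) Let $\xi\in Q$. For $i\sim j$, let $f_i$ be a flat piece with $\sz(f_i)\ge1$ at the cube of $\mathcal Q_i$ that contains $\xi$. For every polynomial piece $r$ at $Q$, the functions $h_i=\zeta_i(\cdot-\xi)D_j^\nu r$ satisfy
$$\sum_{i\sim j}h_i=D_j^\nu r,\qquad \mathcal Mh_i\le\theta_j\sz(r)|f_i| .$$

(c) Elementary flat pieces and polynomial pieces of size $1$ at $Q$ have $C^2$ norm at most $\theta_j'=e^{C\nu}K^{\nu/2}e^{-K^2\nu/4}$.
\end{lemma}

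\begin{pf}
We have $D_j(E_Qv)=E_Q\tilde Dv$, where $\tilde D=-\mu_j^{-1}(2s_j\cdot\nabla+\Delta)$.

(a) Let $P$ be the polynomial of $f$, and let $T_l$ contain a point where $|P|$ attains its maximum over $[1,4]$. By \eqref{eq:poly}, $|P|\ge1/2$ on $T_l$. Thus $|f|\ge\frac12K^{\nu/2}E_Q$ on the shell $\{|y|^2\in T_l\}$. Take $r=E_Q\eta_l(|y|^2)$. Since $\tilde D$ annihilates constants, $D_jr$ is supported in this shell. By \eqref{eq:harmless}, $\mathcal M(D_jr)\le e^{C\nu}E_Q$, which proves (a).

(b) For $x\in B_Q$ we have $x-\xi\in B(x_j,4\ell_j)$, so $\sum_{i\sim j}\zeta_i(x-\xi)=1$. This gives the first identity. Now assume $\sz(r)=1$ and let $v=\chi_\nu(y)P(|y|^2)$. From \eqref{eq:poly}, Cauchy's estimates, \eqref{eq:cutoff}, and \eqref{eq:scale},
\begin{equation}\label{eq:dv}
|\partial_x^\gamma v|\le e^{C\nu}(\nu/\ell_j)^{|\gamma|}\le e^{C\nu}(2\sqrt{\mu_j}/K)^{|\gamma|},\qquad|\gamma|\le2\nu+2 .
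\end{equation}
Because $|s_j|\le\sqrt{\mu_j}$, the operator $\tilde D^\nu$ is a sum of $(2d)^\nu$ terms $c\,\partial^\gamma$ with $\nu\le|\gamma|\le2\nu$ and $|c|\le2^\nu\mu_j^{-|\gamma|/2}$. Hence $\tilde D^\nu v$ and its derivatives of order at most two are bounded by $e^{C\nu}K^{-\nu}$. Using \eqref{eq:harmless}, we obtain $\mathcal Mh_i\le e^{C\nu}K^{-\nu/2}E_Q$.

Let $Q'\in\mathcal Q_i$ contain $\xi$. The support of $h_i$ lies in $B_Q\cap B(x_{Q'},\ell_i)$. On this set, \eqref{eq:compare} for $Q$ and for $Q'$, together with $\nu_i\le6\nu$, gives $|f_i|\ge E_{Q'}\ge e^{-C\nu}E_Q$. This proves (b).

(c) On $B(x_j,4\ell_j)$ we have $\Phi\le-K^2n/(2\rho_j)\le-K^2\nu/4$. The claim follows from \eqref{eq:harmless}, \eqref{eq:compare}, \eqref{eq:dv}, and the bounds on $\eta_l$.
\end{pf}

\subsubsection{Layers and arrays}
Split each $\mathcal Q_j$ into at most $CK^d$ classes such that the balls $B_Q$ within a class are disjoint. A \emph{layer} $\beta$ consists of an index $j$, one such class, and a kind (polynomial or flat). Whenever a layer is under discussion, $j$ denotes its index. Let $V_\beta$ be the finite-dimensional space of sums of pieces of that kind over the cubes of that class. Set $\omega_\beta=\nu_j$ for a polynomial layer and $\omega_\beta=1$ for a flat layer. Write $\beta'\sim\beta$ if the two indices are neighbors, and define
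$$J_\beta=\#\{\beta':\beta'\sim\beta\}\le CK^d,\qquad \varepsilon_\beta=\frac{\lambda}{8\mu_jJ_\beta}\ge e^{-C\nu_j}.$$
We now fix $K=K(d)$ so large that, for every $n\ge K$ and every layer,
\begin{equation}\label{eq:K}
2e^{\nu_j}\theta_j\le\varepsilon_\beta,\qquad e^{\nu_j}\theta_j'\le1,\qquad \sum_{i\ge1}e^{-\nu_i}\le\frac1{100}.
\end{equation}
The first two conditions can be met in view of the expressions of $\theta_j$ and $\theta_j'$. For the third, \eqref{eq:harmless} bounds the sum by $\sum_i\ell_i^d\nu_i^{2d}e^{-\nu_i}\le C\sup_{\nu\ge K}\nu^{2d}e^{-\nu}$.

An \emph{array} is a family $p=(p_\beta)$ with $p_\beta\in V_\beta\cap X$ for every layer. It has exactly one piece of each kind at each cube. Its \emph{level} $\Lambda_p(\xi)$ at $\xi\in\Xi$ is the infimum of the sizes of its pieces at all cubes containing $\xi$. We also let $|p|$ be the largest size of its pieces with $j=1$, and $\|p\|=\sup_\beta\|p_\beta\|_{C^2}$. The function $\Lambda_p$ is measurable, and $0\le\Lambda_p\le|p|<\infty$.

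\begin{definition}
An array $p'$ is a \emph{successor} of an array $p$ if, for every layer $\beta$, the function $r=p'_\beta-p_\beta/4$ satisfies
\begin{equation}\label{eq:succ}
D_j^lr\in X\quad(0\le l<\omega_\beta),\qquad D_j^{\omega_\beta}r=\sum_{\beta'\sim\beta}h_{\beta'},
\end{equation}
for some $h_{\beta'}\in X$ with $\mathcal Mh_{\beta'}\le\varepsilon_\beta|p_{\beta'}|$ almost everywhere.
\end{definition}

\begin{lemma}\label{lem:succ}
(a) The successor relation is preserved when both arrays are multiplied by the same positive number, and under limits taken layer by layer.

(b) For any seminorm of the form \eqref{eq:star}, put $[p]=\sup_\beta\|D_0p_\beta\|_*$. If $p'$ is a successor of $p$, then $[p']\le[p]/2$.
\end{lemma}

\begin{pf}
(a) Homogeneity is clear. Along a convergent sequence of pairs, the finitely many functions $h_{\beta'}$ attached to a fixed $\beta$ are bounded in $H_0^2(\Omega)$. A subsequence converges weakly in $X$, and \eqref{eq:succ} passes to the limit. So does the pointwise inequality, because $h\mapsto\int_A\mathcal Mh$ is weakly lower semicontinuous for every measurable $A\subset\Omega$.

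(b) Lemma~\ref{lem:causal}(b) gives $\|h_{\beta'}\|_*\le\varepsilon_\beta[p]$. By Lemma~\ref{lem:causal}(a) and \eqref{eq:succ},
$$\|r\|_*\le\|D_jr\|_*\le\|D_j^{\omega_\beta}r\|_*\le J_\beta\varepsilon_\beta[p].$$
Since $\lambda D_0r=\mu_jD_jr-|s_j|^2r$, we get $\|D_0r\|_*\le(2\mu_j/\lambda)J_\beta\varepsilon_\beta[p]=[p]/4$. Adding the contribution of $p_\beta/4$ proves (b).
\end{pf}

Successors are thus smaller for every seminorm produced by a bounded closed loop. The next lemma shows that they can nevertheless be made to grow as functions.

\begin{lemma}\label{lem:growth}
There is $C_1=C_1(d)$ such that, if $R^d\ge C_1m$, there are arrays $p^0,p^1,\dots$, each a successor of the previous one, with
\begin{equation}\label{eq:growth}
\|p^0\|\le1,\qquad \|p^{l+1}\|\le\tfrac14\|p^l\|+|p^l|,\qquad \lim_{l\to\infty}|p^l|=\infty .
\end{equation}
\end{lemma}

\begin{pf}
At each stage we will mark at most $m(1+J_\beta)$ cubes in each layer $\beta$. The volumes of the cubes marked at one stage add up to at most $m\sum_\beta(1+J_\beta)\ell_j^d\le CK^{2d}m$. We choose $C_1$ so that this is at most $R^d/200$.

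\emph{Initial array.} For a cube $Q$ of a layer $\beta$, let $Y_Q$ be the space of polynomial pieces at $Q$ or the line spanned by an elementary flat piece at $Q$, according to the kind of $\beta$. In both cases $\sz$ is a norm on $Y_Q$. Apply Lemma~\ref{lem:select} with $t_Q=1$ and the constraint $\sum_Qr_Q\in X$. Set $p^0_\beta=\sum_Qr_Q$ and mark the cubes with $\sz(r_Q)<1$. Then $\|p^0\|\le1$ by Lemma~\ref{lem:local}(c) and \eqref{eq:K}. The set $\Xi_0=\{\Lambda_{p^0}=1\}$ contains every point that lies in no marked cube, so its measure is at least $R^d/2$.

\emph{Admissible increments.} Let $p$ be an array whose level $\Lambda=\Lambda_p$ satisfies $\log\Lambda\in L^1(\Xi_0)$. Fix a layer $\beta$. For each of its cubes put $w_Q=\sup_Q\Lambda$. If $w_Q=0$, then $Q\cap\Xi_0$ is a null set, and we take $r_Q=0$. Otherwise choose $\xi\in Q$ with $\Lambda(\xi)\ge w_Q/2$. All the pieces of $2p/w_Q$ at cubes containing $\xi$ then have size at least $1$.

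If $\beta$ is flat, apply Lemma~\ref{lem:local}(a) to the polynomial piece of $2p/w_Q$ at $Q$, and let $Y_Q$ be the line spanned by the resulting flat piece. If $\beta$ is polynomial, let $Y_Q$ be the space of all polynomial pieces at $Q$, and apply Lemma~\ref{lem:local}(b) to the flat pieces of $2p/w_Q$. In both cases $\dim Y_Q=\omega_\beta$. The pieces of $p$ just used belong to distinct layers $\beta'\sim\beta$, and each is bounded in modulus by the corresponding $|p_{\beta'}|$. By \eqref{eq:K}, we obtain linear maps $H_{Q\beta'}:Y_Q\to C_c^\infty(B_Q)$, some of them zero, such that
$$D_j^{\omega_\beta}r=\sum_{\beta'\sim\beta}H_{Q\beta'}r,\qquad\text{and}\qquad \mathcal M(H_{Q\beta'}r)\le\varepsilon_\beta|p_{\beta'}|\ \text{ whenever }\sz(r)\le e^{\nu_j}w_Q .$$
The requirements
$$\sum_QD_j^lr_Q\in X\quad(0\le l<\omega_\beta),\qquad \sum_QH_{Q\beta'}r_Q\in X\quad(\beta'\sim\beta)$$
amount to at most $m(\omega_\beta+J_\beta)$ linear equations. Lemma~\ref{lem:select} gives a solution with $\sz(r_Q)\le e^{\nu_j}w_Q$, and with equality except at no more than $m(1+J_\beta)$ cubes, which we mark. Define
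$$p'_\beta=\tfrac14p_\beta+\tau_\beta\sum_Qr_Q,\qquad\tau_\beta\in[-1,1].$$
The balls $B_Q$ of a layer are disjoint, so $h_{\beta'}=\tau_\beta\sum_QH_{Q\beta'}r_Q$ satisfies $\mathcal Mh_{\beta'}\le\varepsilon_\beta|p_{\beta'}|$. Hence $p'$ is a successor of $p$ for every choice of the $\tau_\beta$. Since $w_Q\le|p|$, Lemma~\ref{lem:local}(c) and \eqref{eq:K} give $\|p'\|\le\|p\|/4+|p|$.

\emph{Choice of $\tau_\beta$.} We must prevent the increment from canceling $p_\beta/4$ too often. If $\xi\in\Xi_0$ lies in a cube $Q$ of the layer $\beta$, and $f'$ is the piece of $p'_\beta$ at $Q$, set
$$F_\beta(\xi)=\log^+\frac{e\Lambda(\xi)}{\sz(f')} .$$
Set $F_\beta(\xi)=0$ if $\xi$ lies in no cube of $\beta$. The piece of $p_\beta/4$ at $Q$ has size at least $\Lambda(\xi)/4$, and $\sz(r_Q)\ge e^{\nu_j}\Lambda(\xi)$ if $Q$ is unmarked. By Lemma~\ref{lem:average}, the mean of $F_\beta(\xi)$ over $\tau_\beta\in[-1,1]$ is at most $8e$ on marked cubes and at most $2e^{1-\nu_j}$ on unmarked cubes.

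Choose each $\tau_\beta$ so that $\int_{\Xi_0}F_\beta$ does not exceed its mean. The cubes of the layers with a given index $j$ cover $\Xi$ exactly twice. Hence
$$\sum_\beta\int_{\Xi_0}F_\beta\le8e\,\frac{R^d}{200}+4e\,R^d\sum_je^{-\nu_j}\le\frac{8e}{100}R^d<\frac{R^d}4 .$$
By the definition of the level, $\log\Lambda_{p'}\ge\log\Lambda+1-\sum_\beta F_\beta$ almost everywhere on $\Xi_0$. As $\Lambda_{p'}$ is bounded, we conclude that $\log\Lambda_{p'}\in L^1(\Xi_0)$ and
$$\int_{\Xi_0}\log\Lambda_{p'}\ge\int_{\Xi_0}\log\Lambda_p+\frac{R^d}4 .$$
We iterate this construction from $p^0$. Then $\int_{\Xi_0}\log\Lambda_{p^l}\to\infty$, and $\Lambda_{p^l}\le|p^l|$ forces $|p^l|\to\infty$.
\end{pf}

\subsection{Instability result}

\begin{theorem}\label{thm:lower}
There is a constant $C_0$, depending only on $d$, with the following property. Let $q,\delta\in\R$ and $k>0$ satisfy $\kappa=q+k+\delta>0$. Let $m\ge0$ and $b_1,\dots,b_m\in H^{-2}(\Omega)$, and assume that the number \eqref{eq:N} satisfies
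\begin{equation}\label{eq:few}
\mathcal N\ge C_0(m+1).
\end{equation}
Then there is a nonzero $\psi\in C_c^\infty(\Omega)$ such that every causal family issued from a state $z_0$ with $\langle z_0,\psi\rangle\ne0$ contains a trajectory $z^a$, $a\in\mathcal U_k$, with
$$\sup_{t\ge0}\,e^{\delta t}\|z^a(t)\|_{L^2}=\infty .$$
\end{theorem}

\begin{pf}
\emph{Normalization.} Put $k'=\min(k,\kappa/2)$ and $\lambda=\kappa-k'$, so that $\lambda\ge\kappa/2$ and $\lambda/k'\le e+\kappa/k$. If $a'\in\mathcal U_{k'}$, then $k-k'+a'\in\mathcal U_k$. The functions $e^{\delta t}z^{k-k'+a'}(t)$ form a causal family for the parameters $(\lambda,k')$ in place of $(q,k)$.

Let $n=K\log(e+\kappa/k)$ and $w=K^2n/\sqrt\lambda$, and take $x/w$ and $t/w^2$ as new variables. The reaction coefficient becomes $K^4n^2$. The sector size becomes $K^4n^2k'/\lambda\ge e^{-n}$. The domain now contains a cube of side $R+2=L_\Omega/w\ge\mathcal N^{1/d}/(\sqrt2K^3)$. If $C_0$ is large enough, \eqref{eq:few} gives $R\ge1$ and $R^d\ge C_1m$. After a rigid motion, we may therefore assume that $\delta=0$, that \eqref{eq:normal} holds, and that Lemma~\ref{lem:growth} applies.

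\emph{An infinite chain of predecessors.} By \eqref{eq:growth}, infinitely many $l$ satisfy $|p^l|=\max_{i\le l}|p^i|\ge2$. For such $l$ and all $i\le l$, we have $\|p^i\|\le1+\frac43|p^l|\le2|p^l|$. There are countably many layers, and each $V_\beta$ is finite dimensional. A diagonal extraction among these $l$ thus yields arrays
$$\pi^i=\lim_l\,p^{l-i}/|p^l|,\qquad i\ge0,$$
with convergence in every layer. They satisfy $\|\pi^i\|\le2$. Since $|\cdot|$ involves only finitely many layers, $|\pi^0|=1$. By Lemma~\ref{lem:succ}(a), $\pi^i$ is a successor of $\pi^{i+1}$. Choose $\beta_0$ with $\pi^0_{\beta_0}\ne0$, and set $\psi=D_0\pi^0_{\beta_0}$. A nonzero compactly supported function is not harmonic, so $\psi\neq0$.

\emph{The destabilizing potential.} Consider a causal family with $c_0=|\langle z_0,\psi\rangle|>0$, and suppose that each of its trajectories is bounded. We construct potentials $a_i\in\mathcal U_k$, nondecreasing times $T_i$, and layers $\beta_i$ such that $a_{i+1}=a_i$ on $(0,T_i)\times\Omega$ and
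\begin{equation}\label{eq:chain}
|\langle z^{a_i}(T_i),D_0\pi^i_{\beta_i}\rangle|\ge(3/2)^ic_0 .
\end{equation}
Start with $a_0=0$ and $T_0=0$. Given $(a_i,T_i,\beta_i)$, use the seminorm \eqref{eq:star} with $(\bar a,T)=(a_i,T_i)$. Lemma~\ref{lem:succ}(b) gives $[\pi^{i+1}]\ge2[\pi^i]\ge2(3/2)^ic_0$. As $[\pi^{i+1}]$ is a supremum over continuations of $a_i$, later times, and layers, a suitable $(a_{i+1},T_{i+1},\beta_{i+1})$ exists.

Let $a$ be equal to $a_i$ on $(0,T_i)\times\Omega$ for every $i$, and to zero at all remaining times. Then $a\in\mathcal U_k$, and $z^a(T_i)=z^{a_i}(T_i)$ by causality. The functions $D_0\pi^i_{\beta_i}$ are bounded in $L^2(\Omega)$ because $\|\pi^i\|\le2$. Hence \eqref{eq:chain} shows that $z^a$ is unbounded, a contradiction.
\end{pf}

\begin{remark}
The function $\psi$ does not depend on the controller. Thus, under \eqref{eq:few}, all causal controllers fail on one and the same open dense set of initial states. The rate $\delta$ may be negative. Taking $\kappa=C(m+1)^{2/d}L_\Omega^{-2}$ with a suitable $C=C(d)$, we see that for every $k\ge\kappa$ no causal controller brings the worst-case growth rate below $q+k-\kappa$.
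\end{remark}

\section{Distributed actuators and finite-dimensional output feedback}\label{sec:upper}

\subsection{Problem setting and spectral reduction}

We now complete \eqref{eq:plant} with the Dirichlet condition or a Robin condition $\partial_{\mathbf n}z+\vartheta z=0$, where $\vartheta\ge0$ is constant. If $d=1$, the two ends may carry different conditions. Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$ and $(\phi_i)$ an orthonormal basis of eigenfunctions. The shapes $b_l$ will be finite sums of eigenfunctions, and the measurements are $y_l=\langle z,b_l\rangle$. With a linear finite-dimensional controller, whose state is denoted by $v$, the closed loop has a unique global mild solution for each $g\in\mathcal G_k$. We seek the estimate
\begin{equation}\label{eq:ges}
\|z(t)\|_{L^2}^2+|v(t)|^2\le Me^{-2\delta t}\big(\|z(0)\|_{L^2}^2+|v(0)|^2\big),\qquad t\ge0,
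\end{equation}
with $M$ independent of the initial condition.

Suppose that $d=1$, $m\ge1$, and $k\le\kappa$. The eigenvalues are simple and $\sqrt{\lambda_{i+1}}-\sqrt{\lambda_i}$ tends to $\pi/|\Omega|$, so these gaps have a lower bound $\gamma_0>0$. Use the time variable $\kappa t$, and set $Z=e^{\delta t}z$, $U_l=e^{\delta t}u_l/\kappa$, and $W=e^{\delta t}g/\kappa$. Projection on $\phi_i$ gives
\begin{equation}\label{eq:modes}
Z_i'=\alpha_iZ_i+\sum_l\langle b_l,\phi_i\rangle U_l+W_i,\qquad\alpha_i=\frac{\kappa-k-\lambda_i}{\kappa},\qquad\|W\|_{L^2}\le\frac k\kappa\|Z\|_{L^2}.
\end{equation}
We have $\alpha_i\le-1$ if $\lambda_i\ge2\kappa$, and $\alpha_i\in[-2,1]$ otherwise. For $1\le l\le m$, let
$$I_l=\{i:\lambda_i<2\kappa,\ i\equiv l \bmod m\},\qquad b_l=\sum_{i\in I_l}\phi_i .$$
The linear part of \eqref{eq:modes} then splits into a stable tail and independent single-input single-output blocks, one for each nonempty $I_l$.

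\subsection{Control design}

Fix a nonempty $I_l$, with $N$ elements. Let $A_0=\operatorname{diag}(\alpha_i)_{i\in I_l}$, let $\mathbf 1\in\R^N$ be the column of ones, and define the row $G$ by
$$G_i=\frac{(\alpha_i+1)^N}{\prod_{i'\in I_l\setminus\{i\}}(\alpha_i-\alpha_{i'})} .$$
The matrix $F=A_0-\mathbf 1G$ has characteristic polynomial $(s+1)^N$, since the two monic polynomials agree at the $N$ points $\alpha_i$. To this block we attach the observer-based controller
\begin{equation}\label{eq:controller}
\dot v_l=(\kappa F-\delta I)v_l+\kappa G^\top(y_l-\mathbf 1^\top v_l),\qquad u_l=-\kappa Gv_l .
\end{equation}

\subsection{Stability result}

\begin{theorem}\label{thm:upper}
Let $q\in\R$, $k>0$, $\delta\ge0$, and $\kappa=q+k+\delta>0$.

(a) For any $d$, let $m=\#\{i:\lambda_i<\kappa\}$ and $b_i=\phi_i$. The static feedback $u_i=-\kappa y_i$ achieves \eqref{eq:ges} with $M=1$ for all $g\in\mathcal G_k$.

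(b) For $d=1$, there is $C_2>0$, depending only on $\Omega$ and the boundary conditions, such that if $m\ge1$ and
\begin{equation}\label{eq:enough}
\log(\kappa/k)\ge C_2\big(1+\sqrt\kappa/m\big),
\end{equation}
then the controllers \eqref{eq:controller} achieve \eqref{eq:ges} for all $g\in\mathcal G_k$, with $M$ independent of $g$.
\end{theorem}

\begin{pf}
(a) Diffusion and feedback together damp every mode at a rate of at least $\kappa$. Thus $\frac12\frac{\mathrm d}{\mathrm dt}\|z\|_{L^2}^2\le(q+k-\kappa)\|z\|_{L^2}^2=-\delta\|z\|_{L^2}^2$.

(b) Put $\bar N=1+\sqrt{2\kappa}/(\gamma_0m)$. Within a block, the numbers $\sqrt{\lambda_i}$ are $\gamma_0m$-separated, so $N\le\bar N$. Since $|\lambda_i-\lambda_{i'}|\ge|\sqrt{\lambda_i}-\sqrt{\lambda_{i'}}|^2$, two modes that are $r$ places apart in the block satisfy $|\alpha_i-\alpha_{i'}|\ge(r/\bar N)^2$. If $i$ is preceded by $r$ elements of $I_l$, the inequality $\bar N^r/r!\le e^{\bar N}$ yields
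$$\prod_{i'\in I_l\setminus\{i\}}|\alpha_i-\alpha_{i'}|\ge\left(\frac{r!\,(N-1-r)!}{\bar N^{N-1}}\right)^2\ge e^{-4\bar N}.$$
Hence $|G_i|\le e^{5\bar N}$.

Each cofactor of $sI-A_0+\mathbf 1G$ is a sum of at most $N$ terms. Up to sign, each term is a product of at most $N-1$ factors $s-\alpha_i$ and at most one entry of $G$. For $\operatorname{Re}s\ge0$ we have $|s-\alpha_i|\le3|s+1|$ and $|s+1|\ge1$. Therefore $\|(sI-F)^{-1}\|\le e^{C\bar N}$ on this half-plane, with $C$ absolute.

Set $\hat Z=e^{\delta t}v_l$ and $E=(Z_i)_{i\in I_l}-\hat Z$. From \eqref{eq:modes} and \eqref{eq:controller},
$$E'=F^\top E+(W_i)_{i\in I_l},\qquad \hat Z'=F\hat Z+G^\top\mathbf 1^\top E .$$
The blocks and the tail are mutually orthogonal. The linear closed loop is thus exponentially stable, and by Plancherel's theorem its $L^2$ gain from $W$ to $Z$ is at most $e^{C\bar N}$. For $C_2$ large, \eqref{eq:enough} implies $e^{C\bar N}k/\kappa\le1/2$. The bound on $W$ in \eqref{eq:modes} then shows that the norms of $Z$ and $W$ in $L^2(0,T;L^2(\Omega))$ are at most a constant times the norm of the initial condition, uniformly in $T$ and $g$. Duhamel's formula and the Cauchy--Schwarz inequality give the same type of bound for the supremum in time of $Z$ and $\hat Z$. This is \eqref{eq:ges}.
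\end{pf}

\section{Consequences}\label{sec:cons}

\subsection{The least number of actuators}

Consider \eqref{eq:plant} with the boundary conditions of Section~\ref{sec:upper}. Let $m^\star$ be the least $m\ge0$ for which there are $b_1,\dots,b_m\in H^{-2}(\Omega)$ and a causal controller such that $e^{\delta t}\|z(t)\|_{L^2}$ is bounded for each $g\in\mathcal G_k$ and each $z_0\in L^2(\Omega)$.

\begin{corollary}
For $k>0$, $\delta\ge0$, and $\kappa=q+k+\delta\ge1$, the estimates \eqref{eq:law} hold with constants that depend only on $\Omega$ and the boundary conditions. They remain valid if uncounted boundary inputs are allowed. They also remain valid if the controller is required to be linear and finite dimensional, to use only $m$ scalar measurements, and to achieve \eqref{eq:ges} uniformly in $g$.
\end{corollary}

\begin{pf}
In all three cases, Theorem~\ref{thm:lower} gives $C_0(1+m^\star)>\mathcal N$. Theorem~\ref{thm:upper}(a) and Weyl's estimate $\#\{i:\lambda_i<\kappa\}\le C\kappa^{d/2}$ give the first upper bound. For $d=1$, this bound is sufficient when $\log(\kappa/k)\le2C_2$. Otherwise Theorem~\ref{thm:upper}(b) applies with $m=\lceil2C_2\sqrt\kappa/\log(\kappa/k)\rceil$.
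\end{pf}

\subsection{Sturm-Liouville plants}

The plants of~\cite{LP} have the form
\begin{equation}\label{eq:SL}
z_t=(\mathsf p(x)z_x)_x-\tilde q(x)z+g(t,x,z)+\sum_{i=1}^mb_i(x)u_i(t),\qquad x\in(0,1),
\end{equation}
with $\mathsf p\in C^2([0,1])$ positive, $\tilde q\in C^0([0,1])$, and $b_i\in L^2(0,1)$. Distributed actuation in~\cite{LP} corresponds to $m=1$, and boundary actuation to $m=0$. Put
$$L_{\mathsf p}=\int_0^1\mathsf p^{-1/2}\,\mathrm dx,\qquad q_{\mathsf p}=\tilde q+\frac{\mathsf p''}4-\frac{(\mathsf p')^2}{16\mathsf p}.$$

\begin{corollary}
There is an absolute constant $C_3$ such that, if
$$k\ge\max\big(2\|q_{\mathsf p}\|_{L^\infty},\,C_3(m+1)^2L_{\mathsf p}^{-2}\big),$$
then for any shapes $b_i$ there is $z_0\in C_c^\infty(0,1)$ with the following property. For every causal controller, with or without boundary inputs, the solution of \eqref{eq:SL} issued from $z_0$ is unbounded in $L^2(0,1)$ for some $g=az$, $a\in\mathcal U_k$.
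\end{corollary}

\begin{pf}
The Liouville transformation $x'=\int_0^x\mathsf p^{-1/2}$, $z'=\mathsf p^{1/4}z$ is unitary from $L^2(0,1)$ to $L^2(0,L_{\mathsf p})$ and preserves $H_0^2$. It turns the linear operator into $\partial_{x'}^2-q_{\mathsf p}$ and leaves the values of potentials unchanged. If $|a'|\le k/2$, then $a=q_{\mathsf p}+a'$ belongs to $\mathcal U_k$. We thus obtain a causal family on $(0,L_{\mathsf p})$ with $q=0$ and sector size $k/2$. For $C_3$ large, Theorem~\ref{thm:lower} applies with $\delta=0$. Its open dense set of initial states contains the image of some $z_0\in C_c^\infty(0,1)$.
\end{pf}

Hence the sector size in~\cite{LP} cannot be made arbitrarily large by raising the order of the observer, by reshaping the actuator, or by any change of controller. Any boundary design that handles arbitrarily large Lipschitz constants must use more information on $g$ than a growth or Lipschitz bound.

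\subsection{Linear controllers: sensors and known nonlinearities}

Let $V\subset H^1(\Omega)$ be the form domain of the Laplacian of Section~\ref{sec:upper}. Consider \eqref{eq:plant} with input term $\mathcal Bu$ and output $y=\mathcal Cz$, where $\mathcal B:\R^m\to V'$ and $\mathcal C:V\to\R^{m'}$ are bounded. This covers Robin boundary inputs and, for $d=1$, point and boundary measurements. A \emph{linear controller} is a finite-dimensional system $\dot v=F_1v+F_2y$, $u=F_3v+F_4y$ with constant matrices.

Since $\mathcal C$ has finite rank, $|\mathcal Cz|\le\epsilon\|z\|_V+C_\epsilon\|z\|_{L^2}$ for every $\epsilon>0$. The closed loop with $g=0$ is therefore defined by a form satisfying G{\aa}rding's inequality, and it generates a $C_0$ semigroup. The adjoint semigroup is a closed loop of the same type, with $(\mathcal B,\mathcal C)$ replaced by $(\mathcal C^*,\mathcal B^*)$. For $g\in\mathcal G_k$ we consider mild solutions.

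\begin{corollary}
For each $k>0$ there is a time-varying $g_\star\in\mathcal G_k$, $k$-Lipschitz in $z$, with the following property. Let $q\in\R$ and $\delta\ge0$ satisfy $\kappa>0$. If a linear controller with $m$ actuators and $m'$ sensors achieves \eqref{eq:ges} for the single plant $g=g_\star$, then
$$C_0\big(1+\min(m,m')\big)>\mathcal N .$$
\end{corollary}

\begin{pf}
By separability of $L^1_{\mathrm{loc}}$, there is a sequence $(a_l)_{l\ge1}$ in $\mathcal U_k$ such that every $a\in\mathcal U_k$ is the almost everywhere limit of a subsequence. Define
$$g_\star(t,x,z)=\int_0^z\sum_{l\ge1}a_l(t,x)\,1_{\{(l!)^2\le|s|<((l+1)!)^2\}}\,\mathrm ds .$$
With $R_l=l!\,(l+1)!$, the functions $g_l(t,x,z)=g_\star(t,x,R_lz)/R_l$ are $k$-Lipschitz in $z$. They satisfy $|g_l-a_lz|\le2k/(l+1)$ for $|z|\le l+1$.

Because the controller is linear, \eqref{eq:ges} holds for every $g_l$ with the same $M$. Given $a\in\mathcal U_k$, a subsequence of $(g_l)$ converges to $az$ for almost every $(t,x)$ and every $z$. Dominated convergence and Gronwall's lemma show that the corresponding solutions converge at each time. Thus \eqref{eq:ges} holds for all $g=az$ with $a\in\mathcal U_k$. The solutions with $v(0)=0$ form causal families, so Theorem~\ref{thm:lower} gives $C_0(1+m)>\mathcal N$.

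Next, fix $T>0$. By the Dyson series, the evolution operator on $[0,T]$ of the adjoint loop with potential $a$ is the adjoint of that of the original loop with potential $a(T-\cdot)$. The adjoint loop therefore satisfies \eqref{eq:ges} for all $a\in\mathcal U_k$. It has $m'$ actuators, and Theorem~\ref{thm:lower} gives $C_0(1+m')>\mathcal N$.
\end{pf}

\section{Conclusion}\label{sec:concl}

Against an unknown time-varying reaction term in a wide sector, a reaction-diffusion equation needs a number of fixed actuators proportional to the number of modes that the sector can destabilize. Static modal feedback is therefore optimal, up to a constant factor, among all deterministic causal controllers and all actuator shapes. On an interval with constant coefficients, narrowing the sector reduces the count only by the factor $\log(e+\kappa/k)$.

Several questions are not settled here. The constant $C_0$ is large, and we have not tried to optimize it. For $d\ge2$ and $k\ll\kappa$, the bounds in \eqref{eq:law} differ by the factor $\log^d(e+\kappa/k)$. The bound on the number of sensors is proved only for linear controllers. Finally, the destabilizing terms vary in time, so the lower bounds make no claim about time-invariant nonlinearities.

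\end{document}
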